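# Reliability and Rigidity of the Feasibility QVI

Claude

*Autonomous unpublished manuscript*

**Abstract**

The limit points of the augmented Lagrangian method for quasi-variational inequalities (QVIs) solve an auxiliary problem, the Feasibility QVI of Kanzow and Steck. We call a constraint function *reliable* if, under full penalization, this problem has only feasible solutions for every feasible right-hand side. We ask how much structure reliability forces. In dimension at least three, a nondegenerate reliable class of constraints which continuously covers all normal directions has the KKT points of standard variational inequalities, after one common transformation of the operator. This fails in the plane. For bounded polyhedral constraints $Ay\le b+c(x)$ satisfying a regularity condition, we characterize reliability by a Jacobian test and show that it implies solvability for every continuous operator and every feasible $b$. We then determine the matrices $A$ for which all such reliable systems with $c\in C^3$ are moving sets in disguise. These are exactly the projectively unique matrices whose blocks are 3-connected and not two-dimensional.

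## 1 Introduction

Let $F:\mathbb R^n\to\mathbb R^n$ be continuous and $g:\mathbb R^{2n}\to\mathbb R^m$ continuously differentiable. For $b\in\mathbb R^m$, put
$$K_b(x)=\{y\in\mathbb R^n\mid g(y,x)\le b\}.$$
The quasi-variational inequality (QVI) asks for a point $x\in K_b(x)$ with
$$F(x)^T(y-x)\ge0\quad\forall y\in K_b(x).\tag{1}$$
Writing $G(x)=g(x,x)$, its feasible set is $X_b=\{x\mid G(x)\le b\}$. We call $b$ *feasible* if $X_b\neq\emptyset$. If $g$ does not depend on $x$, then (1) is a variational inequality (VI).

Kanzow and Steck [10] showed that the limit points of an augmented Lagrangian method for (1) are governed by a second problem, the *Feasibility QVI*. When all constraints are penalized, it is the equation
$$\Phi_b(x):=\nabla_yg(x,x)\,(G(x)-b)_+=0.\tag{2}$$
They examined several classes of QVIs from [8] for which (2) has no infeasible solutions. For three of them, nothing is required of $b$ beyond feasibility: moving sets, bilinear constraints, and constraints $Ay\le b+c(x)$ with $\operatorname{rank}A=m$. We call this property *reliability*.

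The rank condition forces the sets $K_b(x)$ to be unbounded. The other two classes have something in common: in both, $\nabla G_i(x)$ is a positive multiple of $T(x)\nabla_yg_i(x,x)$ for a single matrix $T(x)$. If this matrix is nonsingular, the KKT system of the QVI is that of a VI. This suggests a converse question.

*Does a reliable Feasibility QVI force the underlying problem to be a VI, or a moving set problem, in disguise?*

We obtain the following answers.

1. For classes of constraints which are rich in the sense of Definition 3.1, a common matrix $T(x)$ always exists if $n\ge3$, but not always if $n=2$ (Theorem 3.3 and Example 3.4).
2. Consider a single system $Ay\le b+c(x)$ with bounded sets $K_b(x)$ which is regular in the sense of Definition 4.1. It is reliable if and only if every Jacobian $G'(x)$ has the same positively dependent sets of rows as $A$ (Theorem 4.4). In that case, (1) is solvable for every continuous $F$ and every feasible $b$ (Theorem 4.5).
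3. Our main result, Theorem 5.3, characterizes the matrices $A$ for which all these regular reliable systems with $c\in C^3$ are disguised moving sets. For two-sided gradient constraints on a 2-connected simple graph, this happens exactly when the graph is 3-connected.

As far as we know, earlier work contains only sufficient conditions in this direction. Apart from the special classes, the feasibility of limit points is obtained from extended constraint qualifications or from the nonemptiness of $K_b(x)$, cf. [5, 10, 11]. Nonempty values are also assumed in the existence theorems of [6] and [11, Thm. 4.4], whereas the systems in item 2 may have empty values on a whole half-space. Sufficient conditions for reducing a QVI to a VI are given in [3].

Some of our arguments have relatives in other areas. Lemma 2.3 is in the spirit of invexity [12]. Maps built from two different matrices are analyzed through sign patterns and face lattices in [13]. Theorem 5.3 can be read as a parallelizability theorem for the web formed by the level sets of $G$, and its proof uses the standard calculus of webs [15]. Its algebraic ingredient is Ghezzi's extension of Green's Strong Castelnuovo Lemma [9].

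Section 2 gives an elementary description of reliability. Section 3 treats classes of constraints, Section 4 treats variable right-hand sides, and Section 5 contains the classification theorem. We close with some remarks in Section 6.

Notation: The operations $v_+=\max\{0,v\}$ and $\min$ act componentwise. We call $\nabla_yg_i(x,x)$ the *partial* and $\nabla G_i(x)$ the *total* gradient of the $i$-th constraint. The unit sphere of $\mathbb R^n$ is denoted by $S$.

## 2 Preliminaries

Finitely many vectors are *positively dependent* if a nontrivial nonnegative combination of them vanishes. By Gordan's theorem, they are positively independent if and only if some vector has a negative inner product with each of them. A point $x$ is a *KKT point* of (1) if
$$F(x)+\nabla_yg(x,x)\lambda=0\quad\text{and}\quad\min\{b-G(x),\lambda\}=0$$
for some $\lambda$. If $g$ is affine in $y$, the KKT points are exactly the solutions.

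With full penalization, the augmented Lagrangian method [10, Alg. 3.1] computes $x^{k+1}$ as a zero of $L_{\rho_k}(\cdot,u^k)$, where
$$L_\rho(x,u)=F(x)+\nabla_yg(x,x)\big(u+\rho(G(x)-b)\big)_+.$$
Here $u^k\in[0,u^{\max}]^m$, and $\rho_k$ is multiplied by a fixed factor greater than one unless a complementarity residual decreases sufficiently. We need the following part of its convergence theory.

**Theorem 2.1** ([10, Thms. 4.1 and 4.2])**.** *Every limit point of $(x^k)$ solves (2). If $\nabla_yg$ is constant, every feasible limit point is a KKT point of (1).*

**Definition 2.2.** *The function $g$ is reliable if, for every feasible $b$, all solutions of (2) belong to $X_b$.*

**Lemma 2.3.** *The function $g$ is reliable if and only if, for all $x,z\in\mathbb R^n$, the vectors*
$$\nabla_yg_i(x,x)\quad\text{with}\quad G_i(z)<G_i(x)\tag{3}$$
*are positively independent. In this case, whenever some partial gradients are positively dependent at a point, so are the corresponding total gradients.*

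*Proof.* Suppose that the condition holds, $x$ solves (2), and $z\in X_b$. Every constraint violated at $x$ occurs in (3). Hence $(G(x)-b)_+=0$.

Conversely, let $w\ge0$, $w\ne0$, be the coefficient vector of a vanishing combination of the vectors (3). Put $b_i=G_i(x)-\varepsilon w_i$ if $w_i>0$, and $b_i=\max\{G_i(x),G_i(z)\}$ otherwise. For small $\varepsilon>0$, we have $z\in X_b$ and $(G(x)-b)_+=\varepsilon w$. Thus $x$ is an infeasible solution of (2).

Finally, if some total gradients at $x$ are positively independent, Gordan's theorem yields a point $z$ at which all the corresponding $G_i$ are smaller. By (3), the partial gradients are positively independent as well. □

## 3 Reliable Classes of Constraints

Within the moving set class and within the bilinear class, constraints can be combined freely. We first study this situation.

**Definition 3.1.** *A class is a set of continuously differentiable functions $g:\mathbb R^{2n}\to\mathbb R$. It is reliable if every finite tuple of its members is reliable. It is rich if*

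(a) *the total gradient of a member is nonzero wherever its partial gradient is nonzero, and*

(b) *it contains a family $(g_\theta)_{\theta\in S}$ whose partial and total gradients are nonzero and continuous in $(\theta,x)$, and such that $\theta\mapsto\nabla_yg_\theta(x,x)/\|\nabla_yg_\theta(x,x)\|$ is a bijection of $S$ for every $x$.*

For a fixed $c$ with $I-c'(x)$ nonsingular everywhere, the functions $q(y-c(x))$ with smooth convex $q$ form a rich reliable class. So do the bilinear functions $x^TQy$, with $Q$ symmetric positive semidefinite, together with the smooth convex functions of $y$.

**Lemma 3.2.** *Let $n\ge3$, and let $f:S\to S$ be continuous and preserve positive dependence. Then $f(a)=Ta/\|Ta\|$ for some nonsingular matrix $T$.*

*Proof.* The pair $a,-a$ shows that $f$ is odd. Any linear dependence becomes positive after sign changes, so $f$ preserves linear dependence. For a subspace $V$, the span $V'$ of $f(S\cap V)$ therefore has dimension at most $\dim V$. The Borsuk–Ulam theorem gives
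$$\dim V'=\dim V\quad\text{and}\quad f(S\cap V)=S\cap V'.\tag{4}$$

Suppose that $f(a)=f(\tilde a)=p$ with $a\neq\tilde a$. Then $V=\operatorname{span}\{a,\tilde a\}$ is a plane. If $e\in S$ is a positive combination of $a$ and $\tilde a$, then $a,\tilde a,-e$ are positively dependent, and hence $f(e)=p$.

Fix a three-dimensional subspace $U\supset V$, and let $P\ne V'$ be a plane in $U'$ containing $p$. By (4), there is an $r\in S\cap U$ with $f(r)\in P\setminus\mathbb Rp$, and necessarily $r\notin V$. For each $e$ as above, (4) shows that $f$ maps the unit circle of $\operatorname{span}\{e,r\}$ into $P$. Thus the normalized vectors $r+\alpha a+\tilde\alpha\tilde a$, with small $\alpha,\tilde\alpha>0$, form a nonempty open subset of $S\cap U$ which is mapped into $P\setminus\mathbb Rp$. The uncountably many choices of $P$ give pairwise disjoint open sets, which is impossible.

Hence $f$ induces a bijection of the real projective space which maps lines onto lines. By the fundamental theorem of projective geometry [2], such a bijection is induced by a nonsingular matrix. Thus $f(a)=\pm Ta/\|Ta\|$, and the sign is constant by continuity. □

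**Theorem 3.3.** *Let $n\ge3$. For every rich reliable class, there is a continuous field $T(x)$ of nonsingular matrices such that $\nabla G(x)$ is a positive multiple of $T(x)\nabla_yg(x,x)$ for all members $g$ and all $x$. Consequently, every QVI formed from the class has the same KKT points as the VI with operator $T(x)F(x)$ and constraints $G(x)\le b$.*

*Proof.* Fix $x$, and let $f$ send the normalized partial gradient of $g_\theta$ to its normalized total gradient. By Lemmas 2.3 and 3.2, the assertion holds for all $g_\theta$ with some $T(x)$, which we scale to norm one.

Now let $g$ be any member. If its partial gradient vanishes, so does its total gradient, by Lemma 2.3. Otherwise, some $g_\theta$ has a partial gradient of the opposite direction. The two total gradients are nonzero and positively dependent, so they also have opposite directions. This proves the assertion for $g$.

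If $x^k\to x$ and $T(x^k)\to T^*$, then $T(x)^{-1}T^*$ maps every $\nabla_yg_\theta(x,x)$ to a nonnegative multiple of itself. It is therefore a nonnegative scalar matrix, and the normalization gives $T^*=T(x)$. Thus $T$ is continuous. The last statement follows by multiplying the KKT equation by $T(x)$ and rescaling the multipliers. □

**Example 3.4.** Let $n=2$, $e(t)=(\cos t,\sin t)^T$ and $h(t)=t+\frac15\sin4t$, and consider
$$g_t(y,x)=e(t)^T(y-x)+e(h(t))^Tx.$$
Since $h$ is strictly increasing and $h(t+\pi)=h(t)+\pi$, the vectors (3) always lie in an open half-circle. The class is therefore rich and reliable. As $h$ fixes $0$, $\pi/4$ and $\pi/2$, a matrix $T(x)$ as in Theorem 3.3 would be scalar. But $h$ is not the identity, so no such matrix exists.

## 4 Linear Constraints with Variable Right-hand Side

We now turn to a single finite system. In this section and the next, let
$$g(y,x)=Ay-c(x),\tag{5}$$
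where $c$ is continuously differentiable and the rows $a_1,\dots,a_m$ of $A$ are nonzero and positively span $\mathbb R^n$. The spanning condition says that all sets $K_b(x)$ are bounded.

A *positive circuit* of a matrix is a minimal index set whose rows are positively dependent. Every proper subset of a positive circuit indexes linearly independent rows.

**Definition 4.1.** *The function (5) is regular if all sets $X_b$ are bounded and, for every $x$,*

(a) *the Jacobian $G'(x)=A-c'(x)$ has rank $n$, and*

(b) *the rows of $G'(x)$ indexed by any proper subset of a positive circuit of $A$ are positively independent.*

Regularity holds whenever $\sup_x\|c'(x)\|$ is sufficiently small. It also holds for a moving set $c=A\tilde c$ if $x\mapsto x-\tilde c(x)$ is a diffeomorphism of $\mathbb R^n$.

### 4.1 A Jacobian Criterion

Lemma 2.3 transfers positive dependence in one direction. The next lemma supplies the other.

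**Lemma 4.2.** *Suppose that every positive circuit of $A$ is a positive circuit of $B\in\mathbb R^{m\times n}$. Then $A$ and $B$ have the same positive circuits if and only if $\operatorname{rank}B=n$.*

*Proof.* Consider the polytope
$$W_A=\Big\{w\ge0\ \Big|\ A^Tw=0,\ \sum_iw_i=1\Big\},$$
and define $W_B$ in the same way. The nonempty faces of each polytope correspond, by taking supports, to the nonempty unions of positive circuits. Hence the face lattice of $W_A$ is contained in that of $W_B$ as an ordered set. Both polytopes contain a strictly positive vector, so their dimensions are $m-n-1$ and $m-\operatorname{rank}B-1$. This proves that the rank condition is necessary.

If the dimensions agree, every maximal chain of faces of $W_A$ is also one of $W_B$. In a polytope, each nonempty proper face in a maximal chain can be exchanged in exactly one way, and all maximal chains are connected by such exchanges. By uniqueness, the exchanges in $W_A$ coincide with those in $W_B$. Hence the two polytopes have the same maximal chains, and in particular the same vertex supports. □

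The passage from the Jacobian to the global condition (3) is an argument of mountain pass type.

**Lemma 4.3.** *Suppose that all $X_b$ are bounded and that $G'(x)$ has the same positive circuits as $A$ for every $x$. Then every $X_b$ is connected, and $g$ is reliable.*

*Proof.* Fix $b$ and put $\varphi=\max_i(G_i-b_i)$. Call $z$ *critical* if the indices attaining this maximum contain a positive circuit $I$. By Gordan's theorem, local minimizers of $\varphi$ are critical.

The converse also holds. Fix $j\in I$. The functions $G_i$, $i\in I\setminus\{j\}$, can be completed to local coordinates around $z$ with convex range, and $\nabla G_j$ is everywhere a negative combination of their gradients. If all of them are smaller at a nearby point, then $G_j$ increases along the coordinate segment to that point. Hence $z$ is a local minimizer.

Let $Z_t$ be the set of critical points with value $t$. It is closed. It is also relatively open in $\{\varphi\le t\}$, since any point of this set close to a local minimizer of value $t$ is again such a minimizer.

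Let $x,x'\in X_b$. The sublevel sets of $\varphi$ are compact, and nested intersections of compact connected sets are connected. Hence there is a least $t\ge0$ for which $x$ and $x'$ lie in one component $C$ of $\{\varphi\le t\}$. Suppose that $t>0$. Then $x\notin Z_t$, and therefore $C\cap Z_t=\emptyset$. Gordan's theorem and a partition of unity give a continuous vector field $v$ with $v(x)=v(x')=0$ and
$$\nabla G_i(z)^Tv(z)<0\quad\text{whenever } z\in C\text{ and }G_i(z)-b_i=t.$$
For small $\varepsilon>0$, the set $\{z+\varepsilon v(z)\mid z\in C\}$ is a compact connected subset of $\{\varphi<t\}$ containing $x$ and $x'$. This contradicts the choice of $t$. Hence $X_b$ is connected.

If $g$ were not reliable, Lemma 2.3 would give a positive circuit $I$ and points $x,z$ with $G_i(z)<G_i(x)$ for all $i\in I$. Take $b_i=G_i(x)$ for $i\in I$, and let the other $b_i$ be large. Then $x\in Z_0$ and $z\in X_b\setminus Z_0$, which contradicts the connectedness of $X_b$. □

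**Theorem 4.4.** *Let $g$ be given by (5), and suppose that all $X_b$ are bounded. Then $g$ is regular and reliable if and only if $G'(x)$ has the same positive circuits as $A$ for every $x$.*

*Proof.* If $g$ is regular and reliable, Lemma 2.3 and Definition 4.1(b) show that every positive circuit of $A$ is one of $G'(x)$. Lemma 4.2 shows that there are no others. The converse follows from Lemmas 4.2 and 4.3. □

### 4.2 Existence and Convergence

Reliability was introduced only to exclude infeasible limit points. Under regularity, it also guarantees that the subproblems and the QVI have solutions.

**Theorem 4.5.** *Let (5) be regular and reliable, let $b$ be feasible, and let $F$ be continuous. Then (1) has a solution.*

*Moreover, for every bounded open set $\Omega\supset X_b$ and every $u^{\max}\ge0$, there is a $\bar\rho$ such that $L_\rho(\cdot,u)$ has a zero in $\Omega$ for all $\rho\ge\bar\rho$ and $u\in[0,u^{\max}]^m$. If the augmented Lagrangian method starts with $\rho_0\ge\bar\rho$ and uses such zeros, its iterates are bounded and all their limit points solve (1).*

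*Proof.* For feasible $b$, the zero set of $\Phi_b$ is the compact set $X_b$. Two feasible vectors $b,b'$ are joined by line segments through $\max\{b,b'\}$, along which all zeros remain in $X_{\max\{b,b'\}}$. Hence the Brouwer degree $\deg(\Phi_b,\Omega,0)$ is the same for all feasible $b$ and all bounded open $\Omega\supset X_b$.

We compute it for $b=G(0)$. Put $B=G'(0)$. By Theorem 4.4, $B$ has the same positive circuits as $A$, and its rows positively span $\mathbb R^n$. Let $N$ be the set of nonzero vectors $w\ge0$ whose support contains no positive circuit. Neither $A^T$ nor $B^T$ vanishes on $N$, and $(Ad)_+,(Bd)_+\in N$ for all $d\ne0$. The positively homogeneous maps
$$f(d)=A^T(Bd)_+\quad\text{and}\quad\tilde f(d)=B^T(Ad)_+$$
therefore vanish only at the origin. Since $\Phi_b(x)=f(x)+o(\|x\|)$, the origin is an isolated zero of $\Phi_b$. Lemma 4.3 gives $X_b=\{0\}$, so the degree in question is $\deg f$.

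For $d\ne0$, let $w=(Bd)_+$ and $w'=(AA^Tw)_+$, so that $\tilde f(f(d))=B^Tw'$. Since $w^TAA^Tw>0$, we have $\min\{w,w'\}\ne0$. Hence the polygonal path from $w'$ through $\min\{w,w'\}$ to $w$ stays in $N$. Applying $B^T$ gives a homotopy from $\tilde f\circ f$ to $d\mapsto B^T(Bd)_+$ without nonzero zeros. The latter map has degree one, because $d^TB^T(Bd)_+>0$ for $d\neq0$. It follows that $\deg\tilde f\cdot\deg f=1$, so $\deg f=\pm1$.

We return to an arbitrary feasible $b$. As $\rho\to\infty$, we have $L_\rho(x,u)/\rho\to\Phi_b(x)$ uniformly on $\overline\Omega\times[0,u^{\max}]^m$. For large $\rho$, the map $L_\rho(\cdot,u)$ thus has nonzero degree on $\Omega$, and hence a zero. The remaining statements, including solvability of (1), follow from Theorem 2.1 and reliability. □

**Example 4.6.** Condition (b) of Definition 4.1 cannot be omitted. Let $A$ have the rows $(1,1)$, $(-1,1)$, $(0,-1)$, $(0,-1)$, and let $G(x)=(x_1,-x_1,x_2,-x_2)^T$. Both positive circuits of $A$ contain $\{1,2\}$, so $g$ is reliable by Lemma 2.3. Take $b=(1,1,1,1)^T$ and $F\equiv(0,-1)^T$. The KKT equation requires $\lambda_1=\lambda_2>0$, but these two constraints are never active together. Hence (1) has no solution.

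### 4.3 Weak Coupling and Linear Right-hand Sides

Let $I$ range over the positive circuits of $A$, and define
$$\delta(A)=\min_I\ \min_{d\in S}\ \max_{i\in I}\ a_i^Td.$$
This number is positive if any $n$ rows of $A$ are linearly independent.

**Corollary 4.7.** *The function (5) is reliable for all $c$ with $L$-Lipschitz components if and only if $L\le\delta(A)$. If $L<\delta(A)$, it is also regular, and Theorem 4.5 applies.*

*Proof.* For each positive circuit $I$, we have
$$\max_{i\in I}\big(G_i(z)-G_i(x)\big)\ge(\delta(A)-L)\|z-x\|.$$
If $L\le\delta(A)$, Lemma 2.3 gives reliability. If $L<\delta(A)$, the estimate shows that all $X_b$ are bounded and that the total gradients indexed by $I$ positively span $\mathbb R^n$. Since $|I|\le n+1$, any $n$ of them are linearly independent, which gives regularity.

If $L>\delta(A)$, choose $I$ and $d$ attaining $\delta(A)$, and put $c_i(x)=Ld^Tx$. Then $G_i(d)<G_i(0)$ for all $i\in I$, so $g$ is not reliable. □

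Suppose that $c(x)=Cx$, and that the range of $C$ is not contained in that of $A$. Then $C^Tw\ne0$ for some $w\in W_A$, and $K_b(x)$ is empty on the half-space $w^T(b+Cx)<0$. Corollary 4.7 covers such problems if $\delta(A)>0$ and $C$ is small. Without a smallness assumption, reliability is hard to recognize.

**Proposition 4.8.** *Deciding whether (5) is reliable, for rational $A$ and $c(x)=Cx$ with rational $C$, is coNP-complete.*

*Proof.* Put $B=A-C$. By Lemma 2.3 and Gordan's theorem, reliability means that every positive circuit of $A$ contains one of $B$. A violating index set can be verified by linear programming.

For hardness, we adapt the subset sum reduction for degeneracy testing [7]. Given positive integers $s_1,\dots,s_n,\beta$, consider the following $n$ equations in $(w,w',\sigma)\in\mathbb R^{2n+1}$:
$$w_i+w_i'=w_1+w_1'\quad(i\ge2),\qquad s^Tw+\sigma=(\beta\pm\tfrac12)(w_1+w_1').$$
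Let $A^T$ and $B^T$ be their coefficient matrices for the signs $+$ and $-$. The rows of $A$ are nonzero and positively span $\mathbb R^n$. The positive circuits correspond to the vertices of
$$P_\pm=\{w\in[0,1]^n\mid s^Tw\le\beta\pm\tfrac12\},$$
and they all have $n+1$ elements. If no subset of the $s_i$ sums to $\beta$, both inequalities cut off the same vertices of the cube, and the positive circuits agree. Otherwise, some vertex of the cube lies in $P_+\setminus P_-$, and its circuit violates the condition. □

## 5 Hidden Moving Sets

For a polyhedral moving set, we have $G(x)=A\psi(x)$ with $\psi(x)=x-\tilde c(x)$. We allow each constraint to be measured on its own scale.

**Definition 5.1.** *The function (5) is a hidden moving set if there are a map $\psi:\mathbb R^n\to\mathbb R^n$ and strictly increasing functions $\eta_i:G_i(\mathbb R^n)\to\mathbb R$ such that*
$$\eta_i(G_i(x))=a_i^T\psi(x)\quad\text{for all } i\text{ and }x.\tag{6}$$

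To see what this means, let $b$ be feasible and discard the constraints with $b_i\notin G_i(\mathbb R^n)$, which are never active. The moving set
$$x-\psi(x)+\{z\mid a_i^Tz\le\eta_i(b_i)\text{ for all remaining }i\}$$
has the same feasible points, active constraints and partial gradients as $K_b$. The two QVIs therefore have the same solutions for every $F$.

The *blocks* of $A$ are the summands of the finest decomposition $\mathbb R^n=V_1\oplus\dots\oplus V_p$ in which every row lies in some summand. They correspond to the components of the matroid of the rows. In particular, any two rows in a block belong to a common minimal dependent set [14]. Since eigenspaces are independent, we also have the following property.

(E) *A linear map which has every row in a block as an eigenvector is scalar on that block.*

**Definition 5.2.** (a) *A block of dimension $r$ is 3-connected if its rows do not lie in the union of two proper subspaces of the block whose dimensions sum to at most $r+1$.*

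(b) *The matrix $A$ is projectively unique if every $m\times n$ matrix with the same positive circuits has the form $DAT$, with $D$ positive diagonal and $T$ nonsingular.*

Part (b) is the Gale dual form of projective uniqueness for the polytope $W_A$ with its labelled inequalities, cf. [16].

**Theorem 5.3.** *Let the rows of $A$ be nonzero and positively span $\mathbb R^n$. The following are equivalent.*

(a) *Every regular reliable function (5) with $c\in C^3$ is a hidden moving set.*

(b) *The matrix $A$ is projectively unique, all its blocks are 3-connected, and no block has dimension two.*

*If these conditions hold, $\psi$ can be chosen as a diffeomorphism onto an open convex set.*

### 5.1 Auxiliary Results

Distinct lines spanning an $r$-dimensional space are in *general position* if any $r$ of them are independent.

**Theorem 5.4** (Ghezzi [9, Thm. 1.3])**.** *Consider finitely many lines which span a complex vector space $V$ of dimension $r\ge3$ and are not in general position. Suppose that a nonzero homogeneous quadratic map $R:V\to\bigwedge^3V$ vanishes on these lines and satisfies $R(a)\wedge a=0$ for all $a\in V$. Then the lines lie in the union of two proper subspaces whose dimensions sum to $r+1$.*

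In [9], the hypothesis on $R$ is stated as the nonvanishing of a Betti number of the corresponding points in $\mathbb P^{r-1}$. As recalled in [9, Sec. 2], this number is the dimension of the space of Koszul cycles in $\bigwedge^{r-3}V^*\otimes I_2$, where $I_2$ consists of the quadrics through the points. Under the identification $\bigwedge^{r-3}V^*\cong\bigwedge^3V$, these cycles are the maps $R$ above. The theorem applies to real data by complexifying and then intersecting the two subspaces with the real space. The dimensions then sum to at most $r+1$.

**Lemma 5.5.** *Let $A$ be projectively unique. If the lines spanned by the rows in a block of dimension $r\ge2$ are in general position, there are exactly $r+1$ of them.*

*Proof.* With only $r$ lines, the block would split. Suppose that there are at least $r+2$. Tilt one line slightly within the block, together with all rows on it. By general position, the positive circuits do not change, so the new matrix equals $DAT$. The map $T^T$ fixes $r+1$ lines in general position and is therefore scalar on the block. It cannot produce the tilt, a contradiction. □

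**Lemma 5.6.** *Assume condition (b) of Theorem 5.3, and let $V$ be a block of dimension $r\ge3$. Let $H:V\to\bigwedge^2\mathbb R^n$ be linear, with $H(a_i)\wedge a_i=0$ for all rows $a_i\in V$. Then there is a unique $\theta\in\mathbb R^n$ with $H(a)=\theta\wedge a$ for all $a\in V$.*

*Proof.* For each row in $V$, we can write $H(a_i)=\theta_i\wedge a_i$. Let $(e_k)$ be a basis of a complement of $V$. Since the rows span $V$, we obtain
$$H(a)=H_0(a)+\sum_ke_k\wedge N_ka$$
with linear maps $H_0:V\to\bigwedge^2V$ and $N_k:V\to V$. The rows are eigenvectors of each $N_k$, so $N_k$ is scalar by (E).

The quadratic map $R(a)=H_0(a)\wedge a$ vanishes on the rows and satisfies $R(a)\wedge a=0$. The lines spanned by the rows are not in general position. Otherwise, by Lemma 5.5, two of them would lie in a plane and the others in a subspace of dimension $r-1$, contrary to 3-connectedness. Theorem 5.4 and 3-connectedness now give $R=0$. By exactness of the Koszul complex, $H_0(a)=\theta_0\wedge a$ for some $\theta_0\in V$. This proves existence, and uniqueness is clear since $r\geq2$. □

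### 5.2 Proof of the Classification

*Proof of Theorem 5.3, (b) ⇒ (a).* We construct $\psi$ from its differential and then verify (6) globally.

*Step 1.* By Theorem 4.4 and projective uniqueness,
$$P(x)G'(x)=AT(x),\tag{7}$$
where $P=\operatorname{diag}(p_1,\dots,p_m)$ is positive and $T$ is nonsingular. A factor which is constant on a block can be absorbed in $T$, so we may require $p_i=1$ for one fixed index in each block.

With this normalization, the linear system (7) for a diagonal matrix $P$ and a square matrix $T$ has exactly one solution. Indeed, any other solution satisfies $\tilde PP^{-1}A=A\tilde TT^{-1}$, and (E) gives $\tilde P=P$, hence $\tilde T=T$. It follows that $P$ and $T$ are of class $C^2$.

*Step 2.* For $a\in\mathbb R^n$, define the differential form $\omega(a)=a^TT(x)\,dx$. At each $x$, the map $\omega$ identifies $\mathbb R^n$ with the cotangent space. By (7), $\omega(a_i)=p_i\,dG_i$, and therefore
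$$d\omega(a_i)\wedge\omega(a_i)=0.$$
Let $V$ be a block of dimension at least three. Lemma 5.6, applied at each point, gives a unique one-form $\theta$ with
$$d\omega(a)=\theta\wedge\omega(a)\quad\text{for all }a\in V.$$
As the unique solution of a linear system with $C^1$ data, $\theta$ is of class $C^1$. Differentiating once more yields $d\theta\wedge\omega(a)=0$ for all $a\in V$. A two-form which is divisible by three independent one-forms is zero. Hence $d\theta=0$, and $\theta=d\sigma_V$ for a function $\sigma_V$ on $\mathbb R^n$. The forms $e^{-\sigma_V}\omega(a)$, $a\in V$, are then closed. On a one-dimensional block, the same holds with $\sigma_V=0$, by our normalization.

Integrating these forms for a basis adapted to the blocks gives a map $\psi:\mathbb R^n\to\mathbb R^n$ with $d(a^T\psi)=e^{-\sigma_V}\omega(a)$ for $a\in V$. It is a local diffeomorphism, and
$$d(a_i^T\psi)=\alpha_i\,dG_i\quad\text{with functions }\alpha_i>0.\tag{8}$$

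*Step 3.* Call a path $\gamma:[0,1]\to\mathbb R^n$ *straight* if $\psi\circ\gamma$ is affine. Equivalently, $\dot\gamma=\psi'(\gamma)^{-1}v$ for a constant vector $v$. By (8), each $G_i$ is strictly increasing, constant or strictly decreasing along such a path, according to the sign of $a_i^Tv$.

Fix $x$, and let $Y$ be the set of endpoints of straight paths starting at $x$. It is open, because solutions of the differential equation depend continuously on $v$ and $\psi$ is locally invertible. To see that it is closed, let $z^k\in Y$ converge to $z$. By monotonicity, the corresponding paths lie in the compact set $X_b$ with
$$b_i=\max\Big\{G_i(x),\ \sup_kG_i(z^k)\Big\}.$$
Their speeds are uniformly bounded, so a subsequence converges to a straight path ending at $z$. Hence $Y=\mathbb R^n$.

Thus $G_i(z)-G_i(x)$ and $a_i^T(\psi(z)-\psi(x))$ always have the same sign, which is (6). Since any two points are joined by a straight path, $\psi$ is injective and has convex image. □

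*Proof of Theorem 5.3, (a) ⇒ (b).* Suppose that (b) fails. In each of three cases, we construct a smooth $G$ with bounded sets $X_b$ whose Jacobians have the positive circuits of $A$. By Theorem 4.4, the resulting $g$ is regular and reliable. We then show that (6) is impossible.

*Case 1: $A$ is not projectively unique.* Let $G(x)=Bx$, where $B$ has the same positive circuits as $A$ but is not of the form $DAT$. By Lemma 4.2, $B$ has rank $n$, so its rows positively span $\mathbb R^n$ and all $X_b$ are bounded.

If (6) holds, the map $x\mapsto(\eta_i((Bx)_i))_{i}$ takes values in the range of $A$. So does its convolution with a smooth compactly supported probability density. This convolution has the form $(\tilde\eta_i((Bx)_i))_i$, where $\tilde\eta_i$ is a mollification of $\eta_i$ and hence has a positive derivative. Differentiating at the origin gives $\operatorname{diag}(\tilde\eta_i'(0))B=AT$. The matrix $T$ is nonsingular since $B$ has rank $n$, a contradiction.

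*Case 2: some block is not 3-connected.* Let $U_1,U_2$ be the two subspaces. They span the block and are not complementary, so they intersect in a line. After a linear change of variables, we can write $x=(x^1,s,x^2,x^3)$ with $s\in\mathbb R$, such that rows in $U_1$ involve only $(x^1,s)$, rows in $U_2$ only $(s,x^2)$, and all other rows only $x^3$.

Let $J$ index the rows in $U_2\setminus U_1$, and put $\vartheta(s)=s+\frac12\sin s$. Define
$$G_i(x)=a_i^T(x^1,\vartheta(s),x^2,x^3)\quad(i\in J),\qquad G_i(x)=a_i^Tx\quad(i\notin J).$$
Then $c$ is bounded, and so is every $X_b$. Moreover, $G'(x)=DAT$, where $D$ multiplies the rows in $J$ by $\vartheta'(s)$ and $T$ divides the $x^2$-columns by $\vartheta'(s)$.

Choose a minimal dependent set containing a row of $U_1\setminus U_2$ and a row of $U_2\setminus U_1$. Split its index set into a part $I_1$ outside $J$ and a part $I_2\subset J$. After scaling, its dependence reads
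$$\sum_{i\in I_1}w_ia_i=\sum_{i\in I_2}w_ia_i=e_s,$$
where all $w_i\ne0$ and $e_s$ is the coordinate vector of $s$. Each part is independent and has at least two elements. For $j=1,2$, the vector of the quantities $\tau_i=w_iG_i(x)$, $i\in I_j$, therefore takes all real values. Its components sum to $s$ if $j=1$ and to $\vartheta(s)$ if $j=2$.

If (6) holds, then
$$e_s^T\psi(x)=\sum_{i\in I_1}w_i\eta_i(\tau_i/w_i)=\sum_{i\in I_2}w_i\eta_i(\tau_i/w_i).$$
The first sum depends only on $(x^1,s)$ and the second only on $(s,x^2)$, so both depend only on $s$. If a sum of at least two strictly increasing functions of separate real variables depends only on the sum of these variables, it is a nonconstant affine function of that sum (Pexider's equation [1]). Hence $e_s^T\psi$ is a nonconstant affine function of both $s$ and $\vartheta(s)$. This is impossible.

*Case 3: $A$ is projectively unique and has a two-dimensional block.* By Lemma 5.5, there are coordinates in which the rows of this block are multiples of the forms $x_1$, $x_2$ and $x_1+x_2$. Obtain $G$ from $Ax$ by replacing the third form with
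$$h(x_1,x_2)=x_1+x_2+\beta(x_1,x_2),$$
where $\beta\ne0$ is smooth with compact support and $\|\nabla\beta\|<1$. Again $c$ is bounded and $G'(x)=DAT$, now with $T=\operatorname{diag}(\partial_1h,\partial_2h,1,\dots,1)$.

If (6) holds, there are strictly increasing functions with $\zeta(h(x_1,x_2))=\zeta_1(x_1)+\zeta_2(x_2)$. Taking $x_2$ large shows that $\zeta(t+d)-\zeta(t)$ is independent of $t$ for each $d\ge0$. Hence $\zeta$ is affine, and $\beta$ is the sum of a function of $x_1$ and a function of $x_2$. Since $\beta$ has compact support, it vanishes, a contradiction. □

### 5.3 Gradient Constraints

Consider a connected simple graph on the vertices $0,\dots,n$. Put $y_0=0$, and impose
$$y_j-y_k\le b_{jk}+c_{jk}(x)\tag{9}$$
for both orientations $(j,k)$ of every edge. Such systems arise when componentwise bounds on a gradient are discretized. By convention, a 3-connected graph has at least four vertices.

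**Corollary 5.7.** *Let $M$ be totally unimodular of rank $n$ with nonzero rows. Then $A=\binom{M}{-M}$ is projectively unique. In particular, all regular reliable systems (9) with $c\in C^3$ are hidden moving sets if and only if every block of the graph is a single edge or is 3-connected.*

*Proof.* Let $B$ have the same positive circuits as $A$. Its rows then come in pairs of opposite directions. Every minimal dependence becomes positive after a choice of signs, so the upper half $B_1$ of $B$ represents the same matroid as $M$. This matroid is binary. By the theorem of Brylawski and Lucas [4], any two real representations of a binary matroid differ by a linear isomorphism and a nonzero scaling of the individual vectors. Thus $B_1=DMT$ with $D$ diagonal and $D,T$ nonsingular.

Since the positive circuits agree, the sign of $D$ is constant on every minimal dependent set, and hence on every block. These signs can be absorbed in $T$, which proves projective uniqueness.

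For (9), $M$ is a reduced incidence matrix. The blocks of $A$ correspond to those of the graph, and dimensions one and two correspond to edges and triangles. For larger blocks, the two notions of 3-connectedness agree [14, Ch. 8]. The result follows from Theorem 5.3. □

The condition holds for box constraints, where the graph is a star. It also holds for a rectangular grid with at least $2\times2$ interior nodes whose boundary nodes are merged into the vertex $0$. It fails for a one-dimensional grid with fixed ends and at least two interior nodes, since this graph is a cycle.

## 6 Final Remarks

The prominence of disguised VIs among the known examples is not accidental. For rich classes in dimension at least three, reliability leaves no alternative. The same is true, with moving sets in place of VIs, for regular $C^3$ systems whose matrix satisfies Theorem 5.3(b). For every other positively spanning matrix with nonzero rows, there are regular reliable systems which are not hidden moving sets, and Theorem 4.5 provides existence and convergence for them.

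We have worked with full penalization. A reliable function remains safe under partial penalization if some feasible point $z$ satisfies the retained constraints strictly, because an infeasible KKT point of the Feasibility QVI would then contradict (3). On the other hand, our notion of reliability lets all components of $b$ vary independently. It does not capture results which restrict $b$, such as those for games with shared constraints. A classification under such restrictions remains open.
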